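\documentclass[reqno,a4paper,oneside]{amsart}
\usepackage{amssymb}
\usepackage{enumerate}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\M}{\mathcal M}
\newcommand{\eps}{\varepsilon}
\newcommand{\hJ}{\widehat J}

\begin{document}
\title[Vanishing control cost for the VCHE]
{Tracking by a force in one direction and sharp rates at vanishing control cost for viscous Camassa-Holm equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{49J20; 93B05; 76D55; 35Q35}
\keywords{viscous Camassa-Holm equations; optimal control; pointwise constraints; vanishing control cost; scalar control; scaling law.}

\begin{abstract}
Anh and Giang studied the optimal control of the three-dimensional viscous Camassa-Holm equations in a bounded domain by forces that act on the whole domain and take values in a closed convex set $\M\subset\mathbb R^3$. We ask how small the quadratic tracking functional becomes when the weight $\gamma$ of the control tends to zero. Its minimum tends to zero for all solenoidal targets if and only if $\M$ is unbounded. In particular, a nonnegative force of fixed direction can make the velocity follow any solenoidal path approximately, which is impossible for the Navier-Stokes equations. For unbounded $\M$ and smooth data satisfying the boundary conditions, the minimum is at most a constant times $1/(\gamma^{-1/4}+\omega(\gamma^{-1/2}))$, where $\omega(r)$ is the width of $\M$ at distance $r$. This is the exact order when the target and the initial state have a generic mismatch. If instead the smooth data match at both ends, $\M$ is a ray, and the target violates the unforced component of the vorticity equation, the order is $\min\{1,\gamma^{1/4}/\alpha\}$, where $\alpha$ is the filter width.
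\end{abstract}
\maketitle

\section{INTRODUCTION}
Let $\Omega\subset\mathbb R^3$ be a bounded domain of class $C^\infty$, let $T>0$, and put $Q=\Omega\times(0,T)$. For $0<\gamma\le1$ we study the optimal value
\begin{equation}\label{P}\tag{$\mathbf P_\gamma$}
\hJ(\gamma)=\inf_{h\in\mathcal H}J_\gamma(h)
\end{equation}
of the tracking functional
\[
J_\gamma(h)=\frac{\alpha_Q}2\int_Q|u-u_d|^2dxdt+\frac{\alpha_T}2\int_\Omega|u(T)-u_T|^2dx+\frac\gamma2\int_Q|h|^2dxdt,
\]
with fixed weights $\alpha_Q>0$ and $\alpha_T\ge0$. The state $u$ is determined from $h$ by the viscous Camassa-Holm equations (VCHE)
\begin{equation}\label{state}
\begin{cases}
\partial_t(u-\alpha^2\Delta u)+\nu(Au-\alpha^2\Delta Au)+\nabla p\\
\hspace{70pt}=u\times\big(\nabla\times(u-\alpha^2\Delta u)\big)+h&\text{in }Q,\\
\nabla\cdot u=0&\text{in }Q,\\
u=Au=0&\text{on }\partial\Omega\times(0,T),\\
u(0)=u_0&\text{in }\Omega,
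\end{cases}
\end{equation}
in which $A$ is the Stokes operator and $\nu,\alpha>0$. The admissible set is
\[
\mathcal H=\{h\in L^2(Q)^3:\ h(x,t)\in\M\text{ for a.e. }(x,t)\in Q\},
\]
for an arbitrary nonempty closed convex set $\M\subset\mathbb R^3$.

System \eqref{state}, also known as the Navier-Stokes-$\alpha$ model, describes a flow averaged below the length $\alpha$; see \cite{FHT,HMR}. Unlike for the Navier-Stokes equations, which it becomes at $\alpha=0$, its global well-posedness in three dimensions is classical \cite{CPS,FHT,MS}.

The optimal control of \eqref{state} has so far been examined for a fixed positive control cost. Existence of solutions and optimality conditions were obtained in \cite{AS,MOV}, and sparse controls were treated in \cite{G}. Anh and Giang \cite{AG} considered second-order conditions and stability with respect to $u_0$. They allow every closed convex $\M$, and $J_\gamma$ is their model cost. The geometry of $\M$ plays no part in their conclusions. This suggests the question of the present paper: \emph{for which $\M$ does the optimal state approach the target as the control becomes cheap, and how does the rate depend on the shape of $\M$?}

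The thinnest unbounded convex sets are rays and lines, so the question is related to control by one component of the force. Lions and Zuazua \cite{LZ} studied this for the Stokes system, and Coron and Lissy \cite{CL} proved local null controllability of the Navier-Stokes equations. The recent preprints \cite{N1,N2,N3} obtain global approximate controllability of the no-slip Navier-Stokes equations by a scalar force supported in a small subdomain. These results concern the final state. The functional $J_\gamma$ asks that the whole trajectory be close to $u_d$ in $L^2(Q)$, and for the Navier-Stokes equations a scalar force cannot achieve this, even when it acts on all of $\Omega$ (Remark \ref{rem5}). With finite-dimensional forces on the torus, trajectories can be followed in a weaker, time-integrated norm \cite{Ne}.

We obtain three results. In all of them the control acts on the whole domain, as in \cite{AG}. First, $\hJ(\gamma)\to0$ for all solenoidal targets if and only if $\M$ is unbounded (Theorem \ref{thm1}). In that case every continuous path in the energy space that starts at $u_0$ can be followed uniformly in time in $H^s$, for each $s<1$. The restriction $s<1$ cannot be removed in general.

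Second, let $\M$ be unbounded and let the data be smooth and satisfy the boundary conditions. If the target has a generic mismatch with $u_0$ at $t=0$, then for fixed $\alpha$
\begin{equation}\label{law}
\hJ(\gamma)\asymp\frac1{\gamma^{-1/4}+\omega(\gamma^{-1/2})}
\end{equation}
(Theorem \ref{thm2}). Here $\omega(r)$ is the width of $\M$ at distance $r$, defined in \eqref{width}. The term $\gamma^{-1/4}$ is produced by the nonlinearity. Its effect is that a ray gives the same rate as a solid paraboloid.

Third, suppose that the smooth target joins $u_0$ to $u_T$. It is then an exact trajectory if $\omega$ is unbounded. If $\omega$ is bounded and the target violates an explicit necessary condition for being a trajectory, then $\hJ(\gamma)\asymp\min\{1,\gamma^{1/4}/\alpha\}$. For $\gamma\ll\alpha^4$ every optimal state then oscillates about the target on the length scale $\alpha^{1/2}\gamma^{1/8}$ (Theorem \ref{thm3}).

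The upper bounds use fast oscillations whose quadratic interaction supplies the missing components of the force. This idea belongs to the Agrachev-Sarychev method \cite{AgS,Sh} and to convex integration \cite{DS}. It was applied to the Euler-$\alpha$ equations by Beekie and Novack \cite{BN}, and waves driven by a scalar control appear in \cite{N3}. The feature of \eqref{state} that we exploit is that its stress is quadratic in $\alpha\nabla u$. A wave of vanishing amplitude can therefore exert a force of order one, and we show that a single wave inclined at $45^\circ$ to the control is enough. The lower bounds combine the unforced component of the vorticity equation with an interpolation inequality, in the spirit of energy scaling laws for microstructure \cite{KM}.

Section 2 collects estimates for the state equations and states the assumptions. Section 3 contains the wave construction and the first result. The law \eqref{law} is proved in Section 4, and matching targets are treated in Section 5.

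\section{PRELIMINARIES AND AUXILIARY RESULTS}
\subsection{Function spaces and the nonlinear term}
We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the scalar product and norm of $L^2(\Omega)$, $\|\cdot\|_Q$ for the norm of $L^2(Q)$, and $\|\cdot\|_\infty$, $\|\cdot\|_{C^n}$ for the norms of $L^\infty(\Omega)$, $C^n(\overline\Omega)$. Let $\mathcal V$ be the space of solenoidal fields in $C_c^\infty(\Omega)^3$, and let $H$ and $V$ be its closures in $L^2$ and $H^1$. The Leray projection $\mathcal P$ onto $H$ is bounded on every $H^n(\Omega)^3$. The operator $A=-\mathcal P\Delta$ has domain $D(A)=H^2(\Omega)^3\cap V$, on which $\|Au\|$ is equivalent to the $H^2$-norm. Moreover,
\[
D(A^{3/2})=\{u\in D(A):Au\in V\}\subset H^3(\Omega)^3\subset W^{1,\infty}(\Omega)^3.
\]
We put $A_\alpha=I+\alpha^2A$ and
\[
E(z)=\|z\|^2+\alpha^2\|\nabla z\|^2,\qquad G(z)=\|\nabla z\|^2+\alpha^2\|Az\|^2.
\]

Throughout, $0<\alpha\le\alpha_0$ with $\alpha_0$ arbitrary and fixed. Positive constants $c,C$ may depend on $\Omega,T,\nu,\alpha_0,\alpha_Q,\alpha_T,\M$ and the data. They do not depend on $\gamma$, on $\alpha$, or on the small parameters $\eps,\tau$ used below. Constants that may also depend on $\alpha$ are written $c_\alpha,C_\alpha$.

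For $u,\zeta\in D(A)$ the bracket $[\zeta,u]=\zeta\cdot\nabla u-u\cdot\nabla\zeta$ belongs to $H^1_0$ and is solenoidal, so it lies in $V$. For $u,v,\zeta\in D(A)$ define
\begin{equation}\label{beta}
\beta(u,v,\zeta)=(A_\alpha v,[\zeta,u]).
\end{equation}
Clearly $\beta(u,v,u)=0$. If $v\in D(A^{3/2})$, integration by parts gives
\begin{equation}\label{curlform}
\beta(u,v,\zeta)=-\big(u\times(\nabla\times A_\alpha v),\zeta\big),
\end{equation}
so $\beta(u,u,\cdot)$ is the nonlinear term of \eqref{state}.

\begin{lemma}
Let $u,z,\zeta\in D(A)$. With summation over repeated indices,
\begin{equation}\label{stress}
\begin{aligned}
\beta(u,u,\zeta)={}&-\int_\Omega u_iu_j\partial_j\zeta_i\,dx\\
&+\alpha^2\int_\Omega\partial_ku_i\big(\partial_ju_i\,\partial_k\zeta_j-\partial_ku_j\,\partial_j\zeta_i-u_j\,\partial_j\partial_k\zeta_i\big)dx.
\end{aligned}
\end{equation}
Furthermore,
\begin{align}
|\beta(z,z,\zeta)|&\le C\|Az\|\min\big\{\|\nabla z\|\|A\zeta\|,\ \|Az\|\|\nabla\zeta\|\big\},\label{b1}\\
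|\beta(u,z,\zeta)+\beta(z,u,\zeta)|&\le C\|u\|_{W^{1,\infty}}\|\nabla z\|\|A\zeta\|\quad\text{if }u\in W^{1,\infty}.\label{b2}
\end{align}
\end{lemma}
\begin{proof}
Since $[\zeta,u]\in V$, we have $\beta(u,u,\zeta)=(u,[\zeta,u])+\alpha^2(\nabla u,\nabla[\zeta,u])$. On expanding, the terms $\zeta\cdot\nabla|u|^2/2$ and $\zeta\cdot\nabla|\nabla u|^2/2$ integrate to zero, and \eqref{stress} remains. Polarizing \eqref{stress} gives \eqref{b2}. Finally,
\[
\|[\zeta,z]\|\le\|\zeta\|_\infty\|\nabla z\|+\|z\|_{L^6}\|\nabla\zeta\|_{L^3}\le C\|A\zeta\|\|\nabla z\|,
\]
and the same holds with $z$ and $\zeta$ interchanged. This proves \eqref{b1}.
\end{proof}

\subsection{Solutions of the VCHE and comparison estimates}
Let
\[
\mathcal X=L^2(0,T;D(A^{3/2}))\cap H^1(0,T;V)\subset C([0,T];D(A)).
\]
By \eqref{b1}, each $u\in\mathcal X$ defines an element $\mathcal E(u)\in L^2(0,T;V')$ through
\[
\langle\mathcal E(u),\zeta\rangle=\langle\partial_tA_\alpha u+\nu AA_\alpha u,\zeta\rangle+\beta(u,u,\zeta).
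\]
Problem \eqref{state} means $\mathcal E(u)=\mathcal Ph$, $u(0)=u_0$. We use the following known result; see \cite{CPS,MS} and \cite[Section 2.2]{AG}.

\begin{theorem}
For every $u_0\in D(A)$ and $h\in L^2(Q)^3$, problem \eqref{state} has exactly one solution $u\in\mathcal X$.
\end{theorem}

The infimum in \eqref{P} is attained; see \cite[Section 2.4]{AG}. Our bounds for $\hJ$ do not rely on this fact.

\begin{lemma}
Let $u,\bar u\in\mathcal X$, $z=u-\bar u$ and $\varrho=\mathcal E(u)-\mathcal E(\bar u)$. Then, for a.e. $t$,
\begin{align}
\frac d{dt}E(z)+\nu G(z)&\le C\big(\|\bar u\|_\infty^2+\alpha^2\|\nabla\bar u\|_\infty^2\big)E(z)+2\langle\varrho,z\rangle,\label{comp1}\\
\frac d{dt}\|z\|^2&\le C_\alpha\big(\|\bar u\|_{W^{1,\infty}}^2+\|Az\|^2\big)\|z\|^2+2\langle\varrho,A_\alpha^{-1}z\rangle.\label{comp2}
\end{align}
\end{lemma}
\begin{proof}
Test $\varrho$ with $z$. As $\beta(z,u,z)=0$, we get
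\[
\frac12\frac d{dt}E(z)+\nu G(z)+\beta(\bar u,z,z)=\langle\varrho,z\rangle.
\]
By \eqref{beta},
\begin{align*}
|\beta(\bar u,z,z)|&=\big|-(z\cdot\nabla z,\bar u)+\alpha^2(Az,z\cdot\nabla\bar u-\bar u\cdot\nabla z)\big|\\
&\le2\big(\|\bar u\|_\infty+\alpha\|\nabla\bar u\|_\infty\big)E(z)^{1/2}G(z)^{1/2}.
\end{align*}
Young's inequality gives \eqref{comp1}. Testing instead with $\zeta=A_\alpha^{-1}z$ yields
\[
\frac12\frac d{dt}\|z\|^2+\nu\|\nabla z\|^2+\beta(\bar u,z,\zeta)+\beta(z,\bar u,\zeta)+\beta(z,z,\zeta)=\langle\varrho,\zeta\rangle.
\]
Since $\|A\zeta\|\le\alpha^{-2}\|z\|$, estimate \eqref{comp2} follows from \eqref{b1}, \eqref{b2} and Young's inequality.
\end{proof}

\subsection{Two elementary lemmas}
Only $\mathcal Ph$ enters the state equations. In particular, adding to $h$ a vector that depends only on $t$ does not change the state. A gradient can also remove one component of a force.

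\begin{lemma}\label{decomp}
Fix orthonormal coordinates with basis $e_1,e_2,e_3$. Every $f\in C^\infty(\overline\Omega)^3$ can be written as
\[
f=\nabla q+\partial_3R\,e_1+F\,e_3,\qquad\|R\|_{C^6}+\|F\|_{C^6}\le C\|f\|_{C^7},
\]
where $q,R,F\in C^\infty(\overline\Omega)$ depend linearly and continuously on $f$. The constant depends only on $\Omega$.
\end{lemma}
\begin{proof}
Place the origin in $\Omega$, and extend $f$ to $\mathbb R^3$ by a fixed linear operator that is bounded in every $C^n$-norm. Set
\[
q=\int_0^{x_2}f_2(x_1,s,x_3)\,ds,\quad R=\int_0^{x_3}(f_1-\partial_1q)(x_1,x_2,s)\,ds,\quad F=f_3-\partial_3q.\qedhere
\]
\end{proof}

\begin{lemma}\label{strip}
Let $\Omega_\ell=\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)<2\ell\}$. Then
$\int_{\Omega_\ell}|\zeta|\,dx\le C\ell^2\|A\zeta\|$
for all $\ell>0$ and $\zeta\in D(A)$.
\end{lemma}
\begin{proof}
Use normal coordinates $(y,s)\in\partial\Omega\times(0,s_0)$ near the boundary. As $\zeta(y,0)=0$,
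\[
|\zeta(y,s)|\le s\sup_{0<s'<s_0}|\partial_s\zeta(y,s')|\le Cs\int_0^{s_0}\big(|\partial_s\zeta|+|\partial_s^2\zeta|\big)(y,s')\,ds'.
\]
If $2\ell<s_0$, integrate over $y$ and over $s<2\ell$. For larger $\ell$ the claim is trivial.
\end{proof}

\subsection{Assumptions on the constraint set and the data}
The rates in Sections 4 and 5 are proved under the following assumptions.

\smallskip
$(\mathbf A_1)$ The set $\M$ is unbounded.

$(\mathbf A_2)$ $u_0,u_T\in C^\infty(\overline\Omega)^3\cap D(A^{3/2})$, and $u_d\in C^\infty(\overline Q)^3$ with $u_d(t)\in D(A^{3/2})$ for all $t\in[0,T]$.
\smallskip

An unbounded closed convex subset of $\mathbb R^3$ has a recession direction. Under $(\mathbf A_1)$ we therefore fix $m_0\in\M$ and a unit vector $e$ with $\M+se\subset\M$ for all $s\ge0$. The \emph{width} of $\M$ at distance $r$ is
\begin{equation}\label{width}
\omega(r)=\max\big\{|(m-m_0)\times e|:\ m\in\M,\ |m-m_0|\le r\big\}.
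\end{equation}
It is nondecreasing and $\omega(r)\le r$. Contracting $\M$ towards $m_0$ shows that $\omega(r)/r$ is nonincreasing. Hence
\begin{equation}\label{omega}
\omega(s)\le\omega(r)\,(1+s^2/r^2)\qquad(r>0,\ s\ge0).
\end{equation}

Assumption $(\mathbf A_2)$ says that the data are smooth, solenoidal and satisfy the boundary conditions in \eqref{state}. If $U$ has the properties required of $u_d$, then \eqref{curlform} gives $\mathcal E(U)=\mathcal Pf[U]$, where
\[
f[U]=\partial_tA_\alpha U-\nu\Delta A_\alpha U-U\times(\nabla\times A_\alpha U)\in C^\infty(\overline Q)^3.
\]
We write $f_d=f[u_d]$. Each derivative of $f_d$ is bounded uniformly in $\alpha\le\alpha_0$.

\section{TRACKING BY A NONNEGATIVE FORCE IN ONE DIRECTION}
This section characterizes the sets $\M$ for which every target can be approached.

\begin{theorem}\label{thm1}
Let $\alpha>0$ and $u_0\in D(A)$. The following are equivalent.
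\begin{enumerate}[\rm(i)]
\item $\M$ is unbounded.
\item For every $y\in C([0,T];V)$ with $y(0)=u_0$, every $s\in[0,1)$ and every $\delta>0$, there is a bounded $h\in\mathcal H$ whose state satisfies
\[
\max_{0\le t\le T}\|u(t)-y(t)\|_{H^s}+\|u(T)-y(T)\|_{H^1}<\delta.
\]
\item The final states $u(T)$ of the controls $h\in\mathcal H$ are dense in $V$.
\item $\hJ(\gamma)\to0$ as $\gamma\to0$, for all $u_d\in L^2(0,T;H)$ and $u_T\in H$.
\end{enumerate}
\end{theorem}

The proof rests on a quantitative statement, which replaces an arbitrary smooth force by one with values in a ray. The weight $\sigma$ allows the given force to be large on short time intervals. This will be needed in Section 4. Put $\tau_0=\min\{1,T/4\}$.

\begin{proposition}\label{wave}
Assume $(\mathbf A_1)$, and let $K\ge1$, $\eps>0$ and $\eps^2\le\tau_0$. Let $U\in\mathcal X$ satisfy $U(0)=u_0$ and $\mathcal E(U)=\mathcal Pf$ with $f\in C^\infty(\overline Q)^3$. Suppose that, for some $\sigma\in C^\infty([0,T])$,
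\begin{gather}
1\le\sigma\le K\eps^{-2},\qquad|\sigma'|\le\eps^{-2}\sigma,\label{h1}\\
\|U\|_{L^\infty(Q)}+\int_0^T\sigma\,\big(1+\|U\|_{H^3}^2\big)\,dt\le K,\label{h2}\\
\|f(t)\|_{C^7}+\eps^2\|\partial_tf(t)\|_{C^7}\le K\sigma(t)\quad\text{for }t\in[0,T],\label{h3}\\
\|f(t)\|_{C^7}\le K\quad\text{for }t\in I:=[0,\eps^2]\cup[T-\eps^2,T].\label{h4}
\end{gather}
Then there is a bounded control $h$ with values in the ray $m_0+[0,\infty)e$ such that $h$ and its state $u$ satisfy
\begin{gather}
\|h\|_Q\le C\alpha^{-2}\eps^{-3},\label{c1}\\
\|u-U\|_Q+\|u(T)-U(T)\|\le C_\alpha\eps.\label{c2}
\end{gather}
If $\sigma\equiv1$, then also
\begin{equation}\label{c3}
\max_t\|u-U\|+\alpha\|\nabla(u-U)(T)\|\le C\eps,\qquad\alpha\max_t\|\nabla(u-U)\|\le C.
\end{equation}
The constants depend on $U,f,\sigma$ only through $K$.
\end{proposition}

\begin{proof}
Choose coordinates with $e_3=e$, and put $\ell=\alpha\eps$.

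\textbf{Step 1. The wave.} Apply Lemma \ref{decomp} to $f(t)$ for each $t$. By \eqref{h1} and \eqref{h3}, the functions $R/\sigma$ and $\eps^2\partial_t(R/\sigma)$ are bounded in $C^6(\overline\Omega)$ by a constant $C$. Fix $C_0$ with $C_0+R/\sigma\ge1$. Take cut-off functions $\kappa\in C_c^\infty(0,T)$ and $\chi\in C_c^\infty(\Omega)$ with values in $[0,1]$ such that
\[
\kappa=1\text{ outside }I,\quad|\kappa'|\le C\eps^{-2},\qquad\chi=1\text{ near }\Omega\setminus\Omega_\ell,\quad|\nabla^j\chi|\le C\ell^{-j}\ \ (j\le6).
\]
The amplitude $a=\kappa\sqrt{(R+C_0\sigma)/2}$ satisfies
\begin{equation}\label{amp}
\|a\|_{C^6}+\eps^2\|\partial_ta\|_{C^6}\le C\sqrt\sigma,\qquad4a\,\partial_3a=\kappa^2\partial_3R.
\end{equation}
With $\theta=(x_1+x_3)/\ell$, define
\[
\phi=\eps\ell^2\chi a\sin\theta,\qquad w=\nabla\partial_3\phi-\Delta\phi\,e_3,\qquad\psi=-\Delta\phi+\alpha^2\Delta^2\phi.
\]
Then $w(t)\in\mathcal V$, $w(0)=w(T)=0$, and
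\begin{equation}\label{pol}
A_\alpha w=\psi e_3+\nabla(1-\alpha^2\Delta)\partial_3\phi.
\end{equation}
For $j\le6$ we have $|\nabla^j\phi|+\eps^2|\nabla^j\partial_t\phi|\le C\eps\ell^{2-j}\sqrt\sigma$. It follows that
\begin{equation}\label{sizes}
\begin{gathered}
|w|+|\Delta\phi|\le C\eps\sqrt\sigma,\qquad\alpha|\nabla w|\le C\sqrt\sigma,\\
|\psi|+\ell|\nabla\psi|+\ell^2|\Delta\psi|+\eps^2|\partial_t\psi|\le C\eps^{-1}\sqrt\sigma.
\end{gathered}
\end{equation}

Let $\bar u=U+w$ and $\zeta\in D(A)$. By \eqref{beta} and \eqref{pol},
\[
\beta(\bar u,w,\zeta)=(\psi,\zeta\cdot\nabla\bar u_3)+(\bar u\cdot\nabla\psi,\zeta_3).
\]
Since $\beta(\bar u,\bar u,\zeta)=\beta(U,U,\zeta)+\beta(w,U,\zeta)+\beta(\bar u,w,\zeta)$, we obtain
\begin{equation}\label{resid}
\begin{aligned}
\langle\mathcal E(\bar u),\zeta\rangle={}&(\partial_3R,\zeta_1)+(F+\partial_t\psi-\nu\Delta\psi+\bar u\cdot\nabla\psi,\zeta_3)\\
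&+(\psi,\zeta\cdot\nabla w_3)+(\psi,\zeta\cdot\nabla U_3)+\beta(w,U,\zeta).
\end{aligned}
\end{equation}
The second term is a force in the direction $e_3$. We show next that the third term cancels the first, up to another such force and a small error.

\textbf{Step 2. The force exerted by the wave.} Since $(w_3,\zeta\cdot\nabla w_3)=0$,
\[
(\psi,\zeta\cdot\nabla w_3)=(\widetilde\psi\,\nabla w_3,\zeta),\qquad\text{where }\widetilde\psi=\psi-(2+4\eps^{-2})w_3.
\]
We have $w_3=-(\partial_1^2+\partial_2^2)\phi$. Outside $\Omega_\ell$, differentiation gives
\begin{align*}
w_3&=\eps\big[a\sin\theta-2\ell\,\partial_1a\cos\theta+O(\ell^2\sqrt\sigma)\big],\\
-\Delta\phi&=\eps\big[2a\sin\theta+O(\ell\sqrt\sigma)\big],\\
\alpha^2\Delta^2\phi&=\eps^{-1}\big[4a\sin\theta-8\ell(\partial_1a+\partial_3a)\cos\theta+O(\ell^2\sqrt\sigma)\big],\\
\nabla w_3&=\alpha^{-1}\big[a\cos\theta\,(e_1+e_3)+O(\ell\sqrt\sigma)\big].
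\end{align*}
The terms containing $a\sin\theta$ and $\partial_1a\cos\theta$ cancel in $\widetilde\psi$, which leaves
\[
\widetilde\psi=\alpha\big[-8\,\partial_3a\cos\theta+O\big((\eps^2+\ell)\sqrt\sigma\big)\big].
\]
Consider the field
\[
N=\widetilde\psi\,\nabla w_3+\kappa^2\partial_3R\,(1+\cos2\theta)(e_1+e_3).
\]
By \eqref{amp} and $\ell\le\alpha_0\eps$, we have $|N|\le C\eps\sigma$ outside $\Omega_\ell$. In $\Omega_\ell$, \eqref{sizes} gives $|N|\le C\sigma/\ell$. Lemma \ref{strip} therefore yields
\[
|(N,\zeta)|\le C\eps\sigma\|\zeta\|+C\sigma\ell\|A\zeta\|\le C\eps\sigma\,G(\zeta)^{1/2}.
\]
Writing $\cos2\theta=\frac\ell2\partial_1\sin2\theta$ and integrating by parts, we also find
$|(\partial_3R\cos2\theta,\zeta_1+\zeta_3)|\le C\ell\sigma\|\nabla\zeta\|$. Altogether,
\begin{equation}\label{mean}
\big|(\psi,\zeta\cdot\nabla w_3)+\kappa^2(\partial_3R,\zeta_1+\zeta_3)\big|\le C\eps\sigma\,G(\zeta)^{1/2}.
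\end{equation}

\textbf{Step 3. The control and the remaining error.} Put
\[
g=F-\kappa^2\partial_3R+\partial_t\psi-\nu\Delta\psi+\bar u\cdot\nabla\psi.
\]
From \eqref{h1}, \eqref{h2} and \eqref{sizes} we get $|\bar u|\le C$ and $\sigma\le C\eps^{-1}\sqrt\sigma$. Hence
\[
|g(x,t)|\le\Gamma(t):=C\alpha^{-2}\eps^{-3}\sqrt{\sigma(t)}.
\]
The control $h=m_0+(g+\Gamma)e_3$ takes values in the required ray, and $\mathcal Ph=\mathcal P(ge_3)$. It satisfies \eqref{c1} because $\int_0^T\sigma\,dt\le K$.

Two terms of \eqref{resid} remain to be estimated. As $\phi$ has compact support,
\[
|(\psi,\zeta\cdot\nabla U_3)|\le\|\Delta\phi\|_\infty\|(1-\alpha^2\Delta)(\zeta\cdot\nabla U_3)\|_{L^1}\le C\eps\sqrt\sigma\,\|U\|_{H^3}G(\zeta)^{1/2}.
\]
By \eqref{curlform}, $|\beta(w,U,\zeta)|\le C\|w\|_\infty\|U\|_{H^3}\|\zeta\|$, so this term has the same bound. By \eqref{h4}, $(1-\kappa^2)|\partial_3R|\le C\mathbf 1_I$. Combining these facts with \eqref{resid} and \eqref{mean}, we arrive at
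\begin{equation}\label{err}
|\langle\mathcal Ph-\mathcal E(\bar u),\zeta\rangle|\le\mu(t)\,G(\zeta)^{1/2},\qquad\mu=C\big(\mathbf 1_I+\eps\sigma+\eps\sqrt\sigma\,\|U\|_{H^3}\big).
\end{equation}
Assumption \eqref{h2} gives
\[
\int_0^T\mu\,dt\le C\eps,\qquad\int_0^T\mu^2dt\le C\eps^2\max\sigma.
\]

\textbf{Step 4. Comparison with the true state.} Let $u$ be the state of $h$, and put $z=u-\bar u$. Then $z(0)=0$. By \eqref{h2} and \eqref{sizes},
\begin{equation}\label{coef}
\int_0^T\big(\|\bar u\|_\infty^2+\alpha^2\|\nabla\bar u\|_\infty^2\big)dt\le C.
\end{equation}
Insert \eqref{err} into \eqref{comp1}. The inequalities of Young and Gronwall give
\begin{equation}\label{zE}
\max_tE(z)+\int_0^TG(z)\,dt\le C\eps^2\max\sigma.
\end{equation}
If $\sigma\equiv1$, then \eqref{c3} follows from \eqref{zE} and \eqref{sizes}, since $u-U=w+z$ and $w(T)=0$.

For general $\sigma$, the right-hand side of \eqref{zE} need not be small, but it is bounded by \eqref{h1}. Together with \eqref{coef}, this shows that the coefficient of $\|z\|^2$ in \eqref{comp2} has integral at most $C_\alpha$. Moreover $G(A_\alpha^{-1}z)\le\alpha^{-2}\|z\|^2$. Thus \eqref{comp2}, \eqref{err} and Gronwall's inequality yield
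\[
\max_t\|z\|\le C_\alpha\int_0^T\mu\,dt\le C_\alpha\eps.
\]
Since $\|w\|_Q^2\le C\eps^2\int_0^T\sigma\,dt\le C\eps^2$ and $w(T)=0$, we obtain \eqref{c2}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
If $\M$ is bounded, \eqref{comp1} with $\bar u=0$ shows that all admissible states lie in a bounded subset of $C([0,T];V)$. Then (ii), (iii) and (iv) fail. It is clear that (ii) implies (iii). It also implies (iv), because the pairs $(y,y(T))$ with $y$ as in (ii) are dense in $L^2(0,T;H)\times H$.

It remains to derive (ii) from (i). The path $y-e^{-tA}u_0$ can be approximated in $C([0,T];V)$ by finite combinations of Stokes eigenfunctions with smooth coefficients that vanish at $t=0$. We may therefore assume $y\in\mathcal X$. Choose $f\in C^\infty(\overline Q)^3$ with $\mathcal Pf$ close to $\mathcal E(y)$ in $L^2(0,T;V')$, and let $U$ solve \eqref{state} with the force $f$. By \eqref{comp1} with $\bar u=y$, we can make $U$ as close to $y$ in $C([0,T];V)$ as we wish.

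Fix such a $U$. Proposition \ref{wave} applies with $\sigma\equiv1$ and with $K$ independent of $\eps$. Interpolation in \eqref{c3} gives
\[
\max_t\|u-U\|_{H^s}+\|u(T)-U(T)\|_{H^1}\le C_\alpha\eps^{1-s},
\]
and (ii) follows on taking $\eps$ small.
\end{proof}

\section{DECAY OF THE OPTIMAL VALUE AND THE SHAPE OF THE CONSTRAINT SET}
We now determine the rate in Theorem \ref{thm1}(iv). The lower bound requires a mismatch between the target and one of the end states.

\smallskip
$(\mathbf B_1)$ We have $e\cdot(\nabla\times A_\alpha d)\not\equiv0$ for $d=u_0-u_d(0)$; or $\alpha_T>0$ and the same holds for $d=u_T-u_d(T)$.
\smallskip

Among the data satisfying $(\mathbf A_2)$, this fails only on a closed linear subspace. The subspace is proper, because every nonzero $d=\nabla\times(\xi e)$ with $\xi\in C_c^\infty(\Omega)$ satisfies $(e\cdot\nabla\times A_\alpha d,\xi)=E(d)>0$.

\begin{theorem}\label{thm2}
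Assume $(\mathbf A_1)$ and $(\mathbf A_2)$. Then, for all $0<\gamma\le1$,
\begin{equation}\label{upper}
\hJ(\gamma)\le\frac{C_\alpha}{\gamma^{-1/4}+\omega(\gamma^{-1/2})}.
\end{equation}
If $(\mathbf B_1)$ holds as well, then
\begin{equation}\label{lower}
\hJ(\gamma)\ge\frac{c_\alpha}{\gamma^{-1/4}+\omega(\gamma^{-1/2})}.
\end{equation}
\end{theorem}

We prepare the proof with three lemmas, all under $(\mathbf A_1)$ and $(\mathbf A_2)$. The first joins the target to $u_0$ and $u_T$ through short transitions.

\begin{lemma}\label{layer}
There is $K\ge1$ with the following property. For each $0<\tau\le\tau_0$ there is a smooth $U_\tau\in\mathcal X$ such that
\[
U_\tau(0)=u_0,\qquad U_\tau(T)=u_T,\qquad\|U_\tau-u_d\|_Q^2\le C\tau,
\]
and \eqref{h1}--\eqref{h4} hold with $\eps^2=\tau$, $U=U_\tau$, $f=f[U_\tau]$ and
\[
\sigma(t)=\sigma_\tau(t):=1+\tau^{-1}\big(\exp(-t/\tau)+\exp(-(T-t)/\tau)\big).
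\]
\end{lemma}
\begin{proof}
Take $\eta\in C^\infty(\mathbb R)$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$, and set
\[
U_\tau(t)=u_d(t)+\eta\Big(\frac t\tau\Big)\big(u_0-u_d(0)\big)+\eta\Big(\frac{T-t}\tau\Big)\big(u_T-u_d(T)\big).
\]
The end values and the bound on $U_\tau-u_d$ are immediate. We have $\sigma_\tau\le3/\tau$, $|\sigma_\tau'|\le\sigma_\tau/\tau$ and $\int_0^T\sigma_\tau\,dt\le T+2$. Each spatial derivative of $U_\tau$ and of $AU_\tau$ is bounded uniformly in $\tau$. This gives \eqref{h1} and \eqref{h2}.

A time derivative produces a factor $\tau^{-1}$ only when it falls on $\eta$. This can happen only for $t\in(\tau,2\tau)\cup(T-2\tau,T-\tau)$, and there $\sigma_\tau\ge\exp(-2)/\tau$. Hence \eqref{h3} and \eqref{h4} hold.
\end{proof}

The second lemma uses the width of $\M$ to reproduce a force exactly.

\begin{lemma}\label{direct}
There is $C_1=C_1(\Omega)$ with the following property. Suppose that $\omega(r)>0$, and that $f\in C^\infty(\overline Q)^3$ satisfies $C_1\|f(t)\|_{C^7}\le\omega(r)$ for all $t$. Then some $h\in\mathcal H$ satisfies
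\[
\mathcal Ph=\mathcal Pf,\qquad|h(x,t)-m_0|\le\frac{3C_1r}{\omega(r)}\|f(t)\|_{C^7}.
\]
\end{lemma}
\begin{proof}
Write $\omega=\omega(r)$, and let $m_1$ attain the maximum in \eqref{width}. Choose coordinates with $e_3=e$ and $m_1-m_0=\omega e_1+be_3$, so that $|b|\le r$. By Lemma \ref{decomp} we can fix $C_1$ such that $\Lambda(t)=\frac12C_1\|f(t)\|_{C^7}$ bounds both $|\partial_3R|$ and $|F|$. Put
\[
h=m_0+\frac{\Lambda+\partial_3R}{\omega}(m_1-m_0)+\Big(F-\frac b\omega\partial_3R+\frac{2r}\omega\Lambda\Big)e_3.
\]
The coefficient of $m_1-m_0$ lies in $[0,2\Lambda/\omega]\subset[0,1]$. The coefficient of $e_3$ lies in $[0,4r\Lambda/\omega]$, because $\omega\le r$. Thus $h\in\mathcal H$ and $|h-m_0|\le6r\Lambda/\omega$. Finally, $h-\partial_3R\,e_1-Fe_3$ does not depend on $x$.
\end{proof}

The third lemma limits how strongly a state can oscillate about the target.

\begin{lemma}
Let $h\in\mathcal H$ have state $u$. Put
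\begin{equation}\label{XYZ}
z=u-u_d,\qquad X=\|z\|_Q,\qquad Y=\|\nabla z\|_Q,\qquad Z=\|Az\|_Q.
\end{equation}
Then
\begin{equation}\label{interp}
Y^2\le XZ,\qquad\alpha^2Z^2\le C\big(E(z(0))+(1+\|h\|_Q)X\big).
\end{equation}
\end{lemma}
\begin{proof}
The first inequality follows from $\|\nabla z\|^2=(z,Az)$. For the second, apply \eqref{comp1} with $\bar u=u_d$ and $\varrho=\mathcal P(h-f_d)$, and use Gronwall's inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
Put $r=\gamma^{-1/2}$. The constant control $m_0$ and \eqref{comp1} with $\bar u=0$ give
\begin{equation}\label{triv}
\hJ(\gamma)\le C.
\end{equation}

\textbf{Step 1. We show that $\hJ(\gamma)\le C_\alpha\gamma^{1/4}$.} By \eqref{triv} we may assume that $\tau:=\gamma^{1/4}\le\tau_0$. Apply Proposition \ref{wave} to $U_\tau$ with $\eps=\gamma^{1/8}$. The resulting control satisfies
\[
J_\gamma(h)\le C_\alpha(\eps^2+\gamma\eps^{-6})\le C_\alpha\gamma^{1/4}.
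\]

\textbf{Step 2. We show that $\omega(r)\hJ(\gamma)\le C$.} By \eqref{triv} we may assume that $\omega(r)\ge3KC_1/\tau_0$. Let $\tau=3KC_1/\omega(r)$. Then
\[
C_1\|f[U_\tau](t)\|_{C^7}\le C_1K\sigma_\tau(t)\le\omega(r).
\]
Lemma \ref{direct} provides $h\in\mathcal H$ whose state is exactly $U_\tau$. Since $\int_0^T\sigma_\tau^2dt\le C/\tau$ and $\gamma\le1/r\le1/\omega(r)$,
\[
J_\gamma(h)\le C\Big(\tau+\gamma+\frac{\gamma r^2}{\omega(r)^2\tau}\Big)\le\frac C{\omega(r)}.
\]
Steps 1 and 2 together give \eqref{upper}.

\textbf{Step 3. The lower bound.} Suppose first that $(\mathbf B_1)$ holds with $d=u_0-u_d(0)$. Choose $\xi\in C_c^\infty(\Omega)$ such that $\zeta=\nabla\times(\xi e)$ satisfies $(d,A_\alpha\zeta)=1$. Note that $\zeta\in\mathcal V$ and $\zeta\cdot e=0$.

Let $h\in\mathcal H$ and $J=J_\gamma(h)$. Then $J>0$ because $d\ne0$, and we may assume $J\le1$. In the notation \eqref{XYZ}, we have $X^2+\gamma\|h\|_Q^2\le CJ$. Therefore \eqref{interp} gives
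\begin{equation}\label{Ybound}
Y^2\le C_\alpha\big(J^{1/2}+\gamma^{-1/4}J\big).
\end{equation}
The function $y(t)=(z(t),A_\alpha\zeta)$ satisfies $y(0)=1$ and
\[
y'=-\nu(z,AA_\alpha\zeta)-\beta(u,u,\zeta)+\beta(u_d,u_d,\zeta)+(h-m_0-f_d,\zeta).
\]
By \eqref{stress}, $|\beta(u,u,\zeta)|\le C_\alpha(1+\|\nabla z\|^2)$. Since $\zeta\cdot e=0$, inequality \eqref{omega} gives
\[
|(h-m_0)\cdot\zeta|\le\omega(|h-m_0|)\,|\zeta|\le\omega(r)\big(1+\gamma|h-m_0|^2\big)|\zeta|.
\]
Consequently,
\[
|y'|\le C_\alpha\big(1+\|\nabla z\|^2+\omega(r)(1+\gamma\|h\|^2)\big).
\]
For $0<\tau\le T$, this and \eqref{Ybound} yield
\begin{equation}\label{yest}
\begin{aligned}
|y(0)|&\le\frac1\tau\int_0^\tau|y|\,dt+\int_0^\tau|y'|\,dt\\
&\le C_\alpha\Big(\sqrt{J/\tau}+\tau+J^{1/2}+\gamma^{-1/4}J+\omega(r)(\tau+J)\Big).
\end{aligned}
\end{equation}
Take $\tau=LJ$, with $L$ fixed so large that $C_\alpha L^{-1/2}\le1/4$. There is $J_0>0$, independent of $h$ and $\gamma$, such that $J\le J_0$ implies $\tau\le T$ and $C_\alpha(\tau+J^{1/2})\le1/4$. For such $J$, \eqref{yest} gives $(\gamma^{-1/4}+\omega(r))J\ge c_\alpha$. For $J>J_0$ the same conclusion is trivial. This proves \eqref{lower}.

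If $(\mathbf B_1)$ holds with $\alpha_T>0$ and $d=u_T-u_d(T)$, choose $\zeta$ in the same way. Then $|y(T)|\ge1-C_\alpha J^{1/2}$. Working on $(T-\tau,T)$, we bound $|y(T)|$ by the last line of \eqref{yest} and conclude as before.
\end{proof}

\begin{remark}
\textbf{1.} Assume $(\mathbf A_2)$ and $(\mathbf B_1)$. If $\M$ has two linearly independent recession directions, then $\omega(r)\asymp r$ and $\hJ(\gamma)\asymp\gamma^{1/2}$. If $\M$ is a ray or a line, then $\omega=0$ and $\hJ(\gamma)\asymp\gamma^{1/4}$. For
\[
\M=\{m\in\mathbb R^3:\ m_3\ge(m_1^2+m_2^2)^{p/2}\},\qquad p\ge1,
\]
with $e=e_3$, we have $\omega(r)\asymp r^{1/p}$ for $r\ge1$. Hence $\hJ(\gamma)\asymp\gamma^{1/(2p)}$ if $p\le2$, and $\hJ(\gamma)\asymp\gamma^{1/4}$ if $p\ge2$. Every exponent in $[1/4,1/2]$ occurs, and making $\M$ thinner than a paraboloid does not change the rate.

\textbf{2.} The term $\gamma^{-1/4}$ enters \eqref{yest} only through $\beta(u,u,\zeta)$. If the nonlinearity is removed from \eqref{state}, Step 3 gives the lower bound $c_\alpha/(1+\omega(\gamma^{-1/2}))$. For a ray this does not tend to zero.
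\end{remark}

\section{MATCHING TARGETS AND THE DEPENDENCE ON THE FILTER WIDTH}
In this section the target joins $u_0$ to $u_T$, so no transitions are needed. The remaining obstruction is that $f_d$ may have components transversal to $e$ that $\M$ cannot supply. Let $s_\M(\xi)=\sup_{m\in\M}m\cdot\xi$. If $\omega$ is bounded, then
\begin{equation}\label{supp}
m_0\cdot\xi\le s_\M(\xi)\le m_0\cdot\xi+|\xi|\sup\omega\qquad\text{whenever }\xi\cdot e=0.
\end{equation}
We express the obstruction as follows.

\smallskip
$(\mathbf B_2)$ There are $\delta>0$ and $\zeta\in C_c^\infty(Q)^3$, with $\nabla\cdot\zeta=0$ and $\zeta\cdot e=0$, such that
\[
\int_Qf_d\cdot\zeta\,dxdt\ge\delta+\int_Qs_\M(\zeta)\,dxdt.
\]

\begin{theorem}\label{thm3}
Assume $(\mathbf A_1)$ and $(\mathbf A_2)$, with $u_d(0)=u_0$ and $u_d(T)=u_T$. Let $0<\gamma\le1$ and $0<\alpha\le\alpha_0$.
\begin{enumerate}[\rm(i)]
\item If $\omega$ is unbounded, then $u_d$ is the state of a bounded admissible control, and $\hJ(\gamma)\le C\gamma$.
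\item If $\omega$ is bounded and $(\mathbf B_2)$ holds, then
\[
c\min\Big\{1,\frac{\gamma^{1/4}}\alpha\Big\}\le\hJ(\gamma)\le C\min\Big\{1,\frac{\gamma^{1/4}}\alpha\Big\}.
\]
\item In case {\rm(ii)}, put $\eps=\gamma^{1/8}\alpha^{-1/2}$ and $\ell=\alpha\eps=\alpha^{1/2}\gamma^{1/8}$. There is $\eps_1>0$ such that, if $\eps\le\eps_1$, every optimal pair $(\hat u,\hat h)$ satisfies
\[
\|\hat h\|_Q\asymp\alpha^{-2}\eps^{-3},\qquad\|A^{j/2}(\hat u-u_d)\|_Q\asymp\eps\,\ell^{-j}\quad(j=0,1,2).
\]
\end{enumerate}
The constants, including $\eps_1$, may depend on $\zeta$ and $\delta$. They are the same for all $\gamma$ and for all $\alpha\le\alpha_0$ for which $(\mathbf B_2)$ holds with this $\zeta$ and $\delta$.
\end{theorem}

\begin{proof}
For (i), apply Lemma \ref{direct} to $f_d$ with a sufficiently large fixed $r$. In the rest of the proof $\eps$ is as in (iii), so that $\gamma=\alpha^4\eps^8$.

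\textbf{Step 1. The upper bound.} If $\eps^2>\tau_0$, use \eqref{triv}. Otherwise apply Proposition \ref{wave} with $U=u_d$ and $\sigma\equiv1$. Here $K$ can be taken independent of $\eps$ and $\alpha$. By \eqref{c1} and \eqref{c3},
\[
\hJ(\gamma)\le C\big(\eps^2+\gamma\alpha^{-4}\eps^{-6}\big)\le C\eps^2.
\]

\textbf{Step 2. The lower bound.} Let $h\in\mathcal H$, and use the notation \eqref{XYZ}. Since $h\cdot\zeta\le s_\M(\zeta)$, condition $(\mathbf B_2)$ and the equations for $u$ and $u_d$ give
\begin{align*}
\delta\le\int_0^T(f_d-h,\zeta)\,dt={}&\int_0^T\big(z,A_\alpha(\partial_t\zeta-\nu A\zeta)\big)\,dt\\
&-\int_0^T\big(\beta(u_d,z,\zeta)+\beta(z,u_d,\zeta)+\beta(z,z,\zeta)\big)\,dt.
\end{align*}
Express the last integral by means of \eqref{stress} and its polarization. In the terms linear in $z$, all derivatives can be moved onto $u_d$ and $\zeta$, because $\zeta$ has compact support. These terms contribute at most $CX$. The quadratic term contributes at most $C(X^2+\alpha^2XY+\alpha^2Y^2)$. Thus
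\begin{equation}\label{rigid}
\delta\le C\big(X+X^2+\alpha^2Y^2\big).
\end{equation}
Hence there is $X_0>0$ such that $X\le X_0$ implies $\alpha^2Y^2\ge c$. Since $z(0)=0$, \eqref{interp} then gives
\begin{equation}\label{chain}
c\le\alpha^2Y^2\le\alpha^2XZ\le C\alpha X^{3/2}(1+\|h\|_Q)^{1/2}.
\end{equation}
After decreasing $X_0$, we deduce that
\begin{equation}\label{cost}
\alpha^2X^3\|h\|_Q\ge c\qquad\text{whenever }X\le X_0.
\end{equation}
For such $h$, the inequality of arithmetic and geometric means yields
\[
J_\gamma(h)\ge\frac{\alpha_Q}2X^2+\frac\gamma2\|h\|_Q^2\ge c\big(\gamma X^6\|h\|_Q^2\big)^{1/4}\ge c\,\frac{\gamma^{1/4}}\alpha.
\]
If $X>X_0$, then $J_\gamma(h)\ge\alpha_QX_0^2/2$. This completes the proof of (ii).

\textbf{Step 3. Optimal pairs.} For an optimal pair, Step 1 gives
\[
X\le C\eps,\qquad\|\hat h\|_Q\le C\eps\gamma^{-1/2}=C\alpha^{-2}\eps^{-3}.
\]
If $\eps_1$ is small, then $X\le X_0$, and \eqref{cost} shows that both inequalities can be reversed up to constants. The right-hand side of \eqref{chain} is now bounded by $C$. Therefore $\alpha^2Y^2\asymp1$ and $\alpha^2XZ\asymp1$, that is, $Y\asymp\eps\ell^{-1}$ and $Z\asymp\eps\ell^{-2}$.
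\end{proof}

\begin{remark}\label{rem5}
\textbf{1.} Let $\M$ be a ray or a line. By \eqref{supp}, $\int_Qs_\M(\zeta)\,dxdt=0$ for all $\zeta$ as in $(\mathbf B_2)$. Taking $\zeta=\nabla\times(\xi e)$ with $\xi\in C_c^\infty(Q)$, we see that $(\mathbf B_2)$ holds as soon as $e\cdot(\nabla\times f_d)\not\equiv0$. This says that $u_d$ violates the one component of the vorticity equation that the control does not enter.

Suppose instead that $e\cdot(\nabla\times f_d)\equiv0$ and that $\Omega$ is convex. Join a lowest and a highest point of $\overline\Omega$, in the direction $e$, by a segment. In each cross-section orthogonal to $e$, integrate $f_d$ radially from this segment. The result is a smooth $q$ with $f_d-\nabla q$ parallel to $e$, so $u_d$ is an admissible state. For convex $\Omega$, fixed $\alpha$ and data as in Theorem \ref{thm3}, there are thus only two possibilities: $\hJ(\gamma)=O(\gamma)$ or $\hJ(\gamma)\asymp\gamma^{1/4}$.

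\textbf{2.} Targets satisfying $(\mathbf B_2)$ exist whenever $\omega$ is bounded. Let $u_T=u_0$ be as in $(\mathbf A_2)$. Take $0\ne\zeta_0\in\mathcal V$ with $\zeta_0\cdot e=0$, and $\eta\in C_c^\infty(0,T)$ with $|\eta|\le1$. For $u_d=u_0+\eta\zeta_0$ and $\zeta=\eta'\zeta_0$, \eqref{supp} gives
\[
\int_Q\big(f_d\cdot\zeta-s_\M(\zeta)\big)dxdt\ge\|\zeta_0\|^2\int_0^T|\eta'|^2dt-C\int_0^T|\eta'|\,dt,
\]
with $C$ independent of $\eta$ and of $\alpha\in[0,\alpha_0]$. The right-hand side is positive when $\int_0^T|\eta'|^2dt$ is large. By \eqref{rigid}, such a target is not a limit of admissible states in $L^2(0,T;V)$. So for these $\M$, statement (ii) of Theorem \ref{thm1} is false with $s=1$.

\textbf{3.} With $\alpha=0$, the derivation of \eqref{rigid} applies to every distributional solution $u\in L^2(Q)^3$ of the Navier-Stokes equations with a force $h\in\mathcal H$. It gives $\delta\le C(X+X^2)$. A target that satisfies $(\mathbf B_2)$ at $\alpha=0$ therefore stays at a positive distance from all such solutions, however large the control. For the targets just constructed, Theorem \ref{thm3} shows that the limits $\gamma\to0$ and $\alpha\to0$ do not commute, and that the transition takes place at $\gamma\asymp\alpha^4$.
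\end{remark}

\end{document}
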